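\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bf The Price of Determinism in\\ State-feedback Abstractions of Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
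State-feedback abstractions replace a disturbed control system by a deterministic digraph, so that synthesis becomes a path search. They are known to be sound. We study when, and at which precision, they are complete. We consider smooth discrete-time systems with invertible state Jacobian on a compact operating region, and arbitrary specifications that some strategy enforces with a small margin $\eps$. One number $\rho$, the growth rate of the uncontrollable part of the linearizations, separates two regimes. If $\rho<1$, a single finite digraph of ellipsoids and affine controllers certifies all such specifications under disturbances of order $\eps$. If $\rho\geq1$, no deterministic abstraction, whatever its cells and controllers, is complete on a neighborhood of the region under disturbances above order $\eps^2$. For an open and dense set of systems, with any numbers of states and inputs, the order $\eps^2$ is attained: ellipsoids and affine controllers certify, under disturbances $c\eps^2$, everything that a strategy enforces with margin $\eps$ under disturbances $\eps^2$. The constant $c$ depends on the system and the region, but not on the specification or the horizon. We deduce two-sided bounds on the cost computed by shortest paths.
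\end{abstract}

\section{Introduction}

Symbolic control solves a control problem on a finite model of the plant and transfers the solution back to the plant~\cite{tabuadabook}. Such a model should be \emph{sound}, meaning that its solutions are valid for the plant. It should also be \emph{complete}, meaning that it has a solution whenever the plant has a sufficiently robust one.

For incrementally stable systems, approximate bisimulations provide both properties~\cite{pgt}. Without stability, sound models are obtained by over-approximating the successors of each cell~\cite{zamani}. Liu~\cite{liu17} showed that models of this kind are robustly complete for linear-time properties: if $\eta<\delta$, a fine enough model of the plant with disturbance level $\eta$ retains what can be enforced, with a given margin, at level $\delta$. Reissig and Rungger~\cite{rr} proved convergence results for the optimal cost. These models are non-deterministic, so that synthesis requires solving a game.

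Egidio, Alves Lima and Jungers~\cite{eaj} proposed to remove the non-determinism by labeling transitions with local feedback laws, each of which sends a whole cell into a single cell despite the disturbance. For ellipsoidal cells and affine laws, they reduce the design of a transition to a semi-definite program, and they bound the optimal cost by a shortest path. The approach was extended in~\cite{cej} to smooth nonlinear systems, with cells optimized together with the controllers. The guarantees in both works go in one direction only. They leave open whether a problem that can be solved robustly can also be solved by such a digraph, and how much is lost by insisting on determinism.

In this paper we answer these questions for smooth systems with invertible state Jacobian on a compact region, in the regime of small disturbances. Let $\eps$ be the margin with which a specification can be enforced. Our contributions are the following.
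\begin{itemize}
\item We prove a dichotomy governed by a stabilizability index $\rho$ (Theorem~\ref{th:main}(a),(b)). If $\rho<1$, there are complete deterministic abstractions that tolerate disturbances of order $\eps$. If $\rho\geq1$, those that are complete on a neighborhood of the region tolerate only $O(\eps^2)$, even with infinitely many arbitrary cells and arbitrary controllers.
\item For an open and dense set of systems, we construct finite abstractions with ellipsoids and affine controllers that attain the order $\eps^2$ and lose only a constant factor in disturbance level against arbitrary strategies (Theorem~\ref{th:main}(c)). For these systems the best margin at disturbance level $\eta$ is thus of order $\eta$ or of order $\sqrt\eta$. Both cases occur on open sets of systems.
\item For every real-analytic system in this class that is forward accessible, we prove completeness with a polynomial loss (Theorem~\ref{th:analytic}). The exponent can be arbitrarily large, already in the plane.
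\item For Lipschitz stage costs bounded away from zero, we show that shortest paths and minimum-mean cycles in these digraphs lie between two robust optimal values of the plant, up to an $O(\eps)$ relative or additive error (Corollary~\ref{cor:cost}).
\end{itemize}

These are results about what the method can express. Our digraphs have size polynomial in $1/\eps$, but the degree grows with the dimension. Piecewise-affine plants with kinks or jumps are not covered.

The closest constructions assume that trajectories can be stabilized. This is the case of the feedback interfaces in~\cite{tabuada08} and of LQR-trees~\cite{tedrake}, and Theorem~\ref{th:main}(a) is a uniform version of that idea. Similarly, \cite{liu21} derives completeness from local controllability around a trajectory. The difficulty here lies in the remaining case. Trajectories with an unstable uncontrollable linearization can persist under perturbations of the plant, and a specification can force the state to follow them. We perturb their inputs to gain controllability, in the spirit of the return method~\cite{coron} and of universal nonsingular controls~\cite{sw}. In general the perturbed trajectory cannot return to the original one. We show that, generically, a perturbation of size $\eps$ gains controllability of order $\eps$ while moving the end point by only $O(\eps^2)$, and we present this displacement to the robust strategy as a fictitious disturbance. The genericity statement that we need has continuous-time relatives in the corank-one theorems of~\cite{bk,cjt}.

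\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\B$ for the closed unit ball of any dimension. For a matrix $M$, $M^+$ is its pseudoinverse and $\sigma_{\min}(M)=\min_{|p|=1}|M^\top p|$. Unindexed constants $c,C>0$ may change from line to line. They depend only on the system, on the compact sets under consideration and on a block length $L$ once it is fixed.

\section{Problem formulation}

For $n,m\geq1$ and $\eta\geq0$, let $\Sys_\eta$ be the system
\begin{equation}\label{eq:sys}
x_{t+1}\in f(x_t,u_t)+\eta\B,\qquad x_t\in\R^n,\quad u_t\in\R^m.
\end{equation}
We fix an operating region $\X\times\U$, where $\X\subset\R^n$ and $\U\subset\R^m$ are non-empty and compact.

\begin{assumption}\label{as:f}
The map $f:\R^n\times\R^m\to\R^n$ is $C^\infty$, and $\partial f/\partial x$ is invertible on $\X\times\U$.
\end{assumption}

Invertibility is automatic when $f$ is obtained by sampling a smooth differential equation. Let $\F$ be the set of maps satisfying Assumption~\ref{as:f}, with the topology of uniform convergence of all derivatives on compact sets. The next definition is that of~\cite{eaj}, with the edges playing the role of symbolic inputs.

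\begin{definition}\label{def:abs}
A \emph{deterministic abstraction} of $\Sys_\eta$ is a digraph, possibly infinite and with parallel edges, in which each vertex carries a non-empty \emph{cell} $\xi\subseteq\R^n$, and each edge from $\xi$ to $\xi'$ carries a map $\kappa:\xi\to\R^m$ such that
\begin{equation}\label{eq:edge}
f(x,\kappa(x))+\eta\B\subseteq\xi'\qquad\text{for all }x\in\xi .
\end{equation}
It is called an \emph{ellipsoidal abstraction} if it is finite, its cells are full-dimensional ellipsoids and its maps are affine.
\end{definition}

An abstraction of $\Sys_\eta$ is also one of $\Sys_{\eta'}$ for every $\eta'\leq\eta$.

By a \emph{sequence} we mean a list $(x_0,u_0,x_1,u_1,\dots)$ that is infinite or ends with a state. Two sequences are \emph{$\eps$-close} if they have the same length and corresponding entries are within distance $\eps$. A \emph{specification} is any set $\Sigma$ of sequences. This covers state and input constraints, temporal logic formulas and cost bounds.

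The \emph{tube} of a finite or infinite path $\xi_0\xrightarrow{\kappa_0}\xi_1\xrightarrow{\kappa_1}\cdots$ is the set of all sequences of the same length with $x_t\in\xi_t$ and $u_t=\kappa_t(x_t)$. It is what the symbolic model knows about the closed loop. The path \emph{certifies} $\Sigma$ at $x_0$ if $x_0\in\xi_0$ and its tube is contained in $\Sigma$. By~\eqref{eq:edge}, applying $\kappa_0,\kappa_1,\dots$ in turn then enforces $\Sigma$ on $\Sys_\eta$.

We compare paths with arbitrary controllers. A \emph{strategy} maps each finite history of states to an input or to the decision to stop. No regularity and no bound on memory are required. Its \emph{$\delta$-runs} are the sequences that it generates in closed loop with $\Sys_\delta$, continued until it stops.

\begin{definition}\label{def:complete}
A specification $\Sigma$ is \emph{$(\delta,\eps)$-solvable} at $x_0$ on $\X\times\U$ if there is a strategy whose $\delta$-runs from $x_0$ have their states in $\X$ and their inputs in $\U$, and such that every sequence $\eps$-close to one of these runs belongs to $\Sigma$. An abstraction is \emph{$(\delta,\eps)$-complete} on $\X\times\U$ if, for all such $\Sigma$ and $x_0$, one of its paths certifies $\Sigma$ at $x_0$.
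\end{definition}

Completeness becomes stronger as $\delta$ or $\eps$ decreases, and one digraph must serve all specifications. Our problem is to find how large $\eta$ can be if $\Sys_\eta$ is to have a $(\delta,\eps)$-complete deterministic abstraction.

\section{Completeness of state-feedback abstractions}

For $\omega=(x_0,u_0,\dots,u_{L-1})\in\R^n\times\R^{mL}$, let $x_{t+1}=f(x_t,u_t)$, and let $A_t,B_t$ be the Jacobians of $f$ in $x$ and in $u$ at $(x_t,u_t)$. We call $\omega$ a \emph{window} of length $L$ if $x_0,\dots,x_L\in\X$ and $u_0,\dots,u_{L-1}\in\U$. These windows form a compact set $\W_L$. For $v\in\R^{mL}$, we write $\omega+v$ for the result of adding $v$ to the inputs.

Let $E(\omega)=x_L$ be the end-point map. We denote by $\Phi=A_{L-1}\cdots A_0$ its derivative in $x_0$, and by $J$ and $H$ its first and second derivatives in the inputs. A \emph{costate} of a window is a solution $(p_0,\dots,p_L)$ of
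\begin{equation}\label{eq:costate}
p_t=A_t^\top p_{t+1},\qquad B_t^\top p_{t+1}=0\qquad(0\leq t<L).
\end{equation}
Costates correspond to the vectors $p_L\in\ker J^\top$, and the dimension of this space is the \emph{corank} of the window. By Assumption~\ref{as:f}, a non-zero costate vanishes at no time. In particular, passing to a subwindow cannot decrease the corank.

Let $a_L$ be the maximum of $|p_0|/|p_L|$ over all non-zero costates of all windows of length $L$, with $a_L=0$ if there are none. Then $a_{L+L'}\leq a_La_{L'}$, and we define
\begin{equation}\label{eq:rho}
\rho=\lim_{L\to\infty}a_L^{1/L}=\inf_{L\geq1}a_L^{1/L}.
\end{equation}
For a linear system with arbitrarily long windows, $\rho$ is the spectral radius of the uncontrollable part, so that $\rho<1$ is stabilizability. In general, $I-JJ^+$ is the orthogonal projector onto $\ker J^\top$, and hence
\begin{equation}\label{eq:ls}
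G=-J^+\Phi\quad\Longrightarrow\quad \Phi+JG=(I-JJ^+)\Phi,\qquad \|\Phi+JG\|=\max_{p}\frac{|p_0|}{|p_L|},
\end{equation}
where the maximum is over the non-zero costates of the window and is $0$ if there are none.

\begin{definition}\label{def:deg}
A window is \emph{degenerate} if its corank is at least two, or if its corank is one and its costates satisfy $p_L^\top H[v,v]=0$ for all $v\in\ker J$. We denote by $\G$ the set of $f\in\F$ for which, for some $L$, no window of length $L$ is degenerate.
\end{definition}

The form $p_L^\top H$ restricted to $\ker J$ is the intrinsic Hessian of geometric control~\cite{as}. We can now state the main result.

\begin{theorem}\label{th:main}
Let $f\in\F$. There are constants $c,K>0$ such that the following hold for all sufficiently small $\eps>0$.
\begin{itemize}
\item[(a)] If $\rho<1$, then $\Sys_{c\eps}$ has an ellipsoidal abstraction that is $(0,\eps)$-complete on $\X\times\U$.
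\item[(b)] If $\rho\geq1$ and $\X',\U'$ are compact neighborhoods of $\X,\U$, fixed in advance, then no deterministic abstraction of $\Sys_{K\eps^2}$ is $(\eps,\eps)$-complete on $\X'\times\U'$.
\item[(c)] If $f\in\G$, then $\Sys_{c\eps^2}$ has an ellipsoidal abstraction that is $(\eps^2,\eps)$-complete on $\X\times\U$.
\end{itemize}
Moreover, $\G$ is open and dense in $\F$. The abstractions in (a) and (c) have size polynomial in $1/\eps$.
\end{theorem}

Limits of costates are costates, so the condition $a_L<1$ persists when $\X$ and $\U$ are replaced by small enough neighborhoods. So does membership in $\G$, by Step~1 in the proof of Lemma~\ref{lem:generic}. The three statements can therefore be read on one common neighborhood of the operating region. There, (b) shows that the order $\eps^2$ in (c) is optimal whenever $\rho\geq1$, even against strategies that withstand the much larger disturbance $\eps$. The order in (a) is also optimal if $\W_1\neq\emptyset$, because a cell that receives an edge contains a ball of radius $\eta$.

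A given model need not be generic. The second theorem covers analytic models under a classical condition.

\begin{theorem}\label{th:analytic}
Let $f\in\F$ be real-analytic. Suppose that for each $x\in\X$ the set reachable from $x$ in $\Sys_0$, with inputs in $\R^m$, has non-empty interior. Then there are $c>0$ and an integer $k$ such that, for all small $\eps>0$, $\Sys_{c\eps^k}$ has an ellipsoidal abstraction of size polynomial in $1/\eps$ that is $(\eps,\eps)$-complete on $\X\times\U$.
\end{theorem}

\section{Building complete abstractions with affine controllers}

\subsection{Transitions along one window}

A matrix $G$ prescribes a linear response of the inputs of a window to an error in its initial state. We first turn such a response into memoryless transitions between ellipsoids. The argument uses the usual outer bound for a sum of two ellipsoids~\cite{kv}.

\begin{lemma}\label{lem:chain}
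For each $L$ there is $c_1\in(0,1/4]$ with the following property. Let $\sigma,\eps\in(0,1]$ and $r=c_1\sigma\min\{\sigma,\eps\}$. Let $1\leq\ell\leq L$, and let $\hat\omega$ be within distance $1$ of $\W_\ell$, with states $\hat x_t$ and inputs $\hat u_t$. Let $G\in\R^{m\ell\times n}$ satisfy $\|G\|\leq1/\sigma$. Then there are full-dimensional ellipsoids $\xi_0=\hat x_0+2r\B,\ \xi_1,\dots,\xi_\ell$ and affine maps $\kappa_0,\dots,\kappa_{\ell-1}$ such that
\begin{itemize}
\item[(i)] each $(\xi_t,\kappa_t,\xi_{t+1})$ satisfies~\eqref{eq:edge} with $\eta=c_1r$;
\item[(ii)] $\xi_t\subseteq\hat x_t+\frac\eps2\B$ for $t\leq\ell$, and $\kappa_t(\xi_t)\subseteq\hat u_t+\frac\eps2\B$ for $t<\ell$;
\item[(iii)] $\xi_\ell\subseteq E(\hat\omega)+\big(4\|\Phi(\hat\omega)+J(\hat\omega)G\|+\frac14\big)r\B$.
\end{itemize}
\end{lemma}

\begin{proof}
All Jacobians are taken along $\hat\omega$, whose states and inputs lie in a fixed compact set. Split $G$ into blocks $G_t\in\R^{m\times n}$, and set $Y_0=I$ and $Y_{t+1}=A_tY_t+B_tG_t$. Then $\|Y_t\|\leq C/\sigma$ and $Y_\ell=\Phi+JG$.

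Put $\alpha=(1+1/L)^{1/2}$ and $\beta=(1+L)^{1/2}$, so that $\alpha^{-2}+\beta^{-2}=1$ and $\alpha^L<2$. For $\theta>0$, define matrices $M_t,N_t$ with $n(t+1)$ columns by
\[
M_0=2rI,\qquad N_t=\begin{bmatrix}2r\alpha^tG_t&0\end{bmatrix},\qquad
M_{t+1}=\begin{bmatrix}\alpha(A_tM_t+B_tN_t)&\beta\theta rI\end{bmatrix}.
\]
By induction $M_t=[\,2r\alpha^tY_t\ \ R_t\,]$, where $R_0$ is empty and $R_{t+1}=[\,\alpha A_tR_t\ \ \beta\theta rI\,]$. Thus $\|R_t\|\leq C\theta r$. Fix $\theta$ so that $\|R_t\|\leq r/4$. Then
\begin{equation}\label{eq:Mbound}
\|M_t\|\leq4r\|Y_t\|+r/4,\qquad \|M_t\|+\|N_t\|\leq Cr/\sigma .
\end{equation}
Each $M_t$ has full row rank. Define
\[
\xi_t=\hat x_t+M_t\B,\qquad \kappa_t(x)=\hat u_t+N_tM_t^+(x-\hat x_t).
\]
Since $r/\sigma\leq c_1\eps$, the bounds~\eqref{eq:Mbound} give (iii), and also (ii) if $c_1$ is small.

For $x\in\xi_t$, the vector $z=M_t^+(x-\hat x_t)$ satisfies $|z|\leq1$ and $x-\hat x_t=M_tz$. For $|w|\leq c_1r$, Taylor's formula gives
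\[
f(x,\kappa_t(x))+w=\hat x_{t+1}+(A_tM_t+B_tN_t)z+\theta rz',\qquad
\theta r|z'|\leq C(r/\sigma)^2+c_1r\leq(C+1)c_1r .
\]
For small $c_1$ we have $|z'|\leq1$. The successor then equals $\hat x_{t+1}+M_{t+1}(z/\alpha,z'/\beta)$, and the vector $(z/\alpha,z'/\beta)$ has norm at most one. This proves (i).
\end{proof}

\subsection{Assembling the digraph}

The next lemma reduces completeness, for all horizons and all strategies, to a property of windows of one fixed length.

\begin{lemma}\label{lem:graph}
For each $L$ there is $c_0>0$ with the following property. Let $\sigma,\eps\in(0,1]$ and $\delta\geq0$. Suppose that every $\omega\in\W_L$ admits $v$ and $G$ with
\begin{equation}\label{eq:hyp}
|v|\leq c_0\eps,\quad |E(\omega+v)-E(\omega)|\leq\delta,\quad \|G\|\leq\frac1\sigma,\quad
\|\Phi(\omega+v)+J(\omega+v)G\|\leq\frac1{16}.
\end{equation}
Then, for $\eta=c_0\sigma\min\{\sigma,\eps\}$, the system $\Sys_\eta$ has a $(\delta,\eps)$-complete ellipsoidal abstraction with $O(\eta^{-n-mL})$ vertices and edges.
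\end{lemma}

\begin{proof}
Take $c_1$ and $r$ from Lemma~\ref{lem:chain}. Let $\Lambda\geq1$ be a Lipschitz constant of the maps $\omega\mapsto x_t$ on the unit neighborhoods of $\W_1,\dots,\W_L$. Put $c_0=\min\{c_1^2,1/(4\Lambda)\}$ and $h=r/(8\Lambda)$, so that $\eta\leq c_1r$. Below, nets are maximal separated subsets.

\emph{Construction.} For each point $g$ of an $r/8$-net of $\X$, create a vertex with cell $g+r\B$, called a \emph{root}. For $1\leq\ell\leq L$ and each $\omega$ in an $h$-net of $\W_\ell$, take $v,G$ from~\eqref{eq:hyp} if $\ell=L$, and $v=0$, $G=0$ otherwise. Apply Lemma~\ref{lem:chain} to $\hat\omega=\omega+v$. Add vertices $\xi_1,\dots,\xi_\ell$ and the edges between them. Add an edge with map $\kappa_0$ from every root contained in $\xi_0$ to $\xi_1$. If $\ell=L$, then for every edge entering $\xi_L$ and every root containing $\xi_L$, add a copy of that edge which enters the root instead. All edges satisfy~\eqref{eq:edge}. Each chain is joined to a bounded number of roots, which gives the size bound.

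\emph{Completeness.} Fix $x_0$ and a strategy as in Definition~\ref{def:complete}. It suffices to construct one $\delta$-run from $x_0$, and one path whose first cell contains $x_0$ and whose tube consists of sequences $\eps$-close to that run. We proceed by blocks of $L$ steps. At the start of a block, the run has reached a state $\bar x\in\X$ and the path has reached a root whose center is within $r/8$ of $\bar x$. Such a root contains $\bar x$ and lies within $9r/8\leq\eps$ of it. At time $0$ we choose any such root.

If the strategy stops at $\bar x$, we are done. Otherwise, continue the run without disturbance for $L$ steps, or until the strategy stops. This produces a window $\bar\omega\in\W_\ell$, because the resulting history is the beginning of a $\delta$-run. Let $\omega$ be a net point within $h$ of $\bar\omega$. The current root lies in the ball $\xi_0$ of the chain of $\omega$, since $9r/8+h\leq2r$, and we extend the path along that chain. The states and inputs of $\hat\omega$ are within $\Lambda(h+c_0\eps)\leq\eps/2$ of those of $\bar\omega$. By Lemma~\ref{lem:chain}(ii), the cells and the control values are within $\eps$ of them. If $\ell<L$, the strategy has stopped and the path ends at $\xi_\ell$.

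If $\ell=L$, then before consulting the strategy at the end of the block we replace the last state $E(\bar\omega)$ by
\[
\bar x'=E(\bar\omega)+\big(E(\hat\omega)-E(\omega)\big).
\]
By~\eqref{eq:hyp}, this amounts to a disturbance of norm at most $\delta$ in the last step. Hence we still have the beginning of a $\delta$-run, and $\bar x'\in\X$. Moreover, $|\bar x'-E(\hat\omega)|\leq\Lambda h=r/8$. Choose a root center $g'$ within $r/8$ of $\bar x'$. Lemma~\ref{lem:chain}(iii) gives
\[
\xi_L\subseteq E(\hat\omega)+\tfrac r2\B\subseteq g'+r\B .
\]
We may thus let the last edge enter this root, and start the next block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Choose $L$ with $a_L<1/16$. By~\eqref{eq:ls}, each window of length $L$ has a matrix $G$ with $\|\Phi+JG\|<1/16$. The same $G$ works for nearby windows, so finitely many matrices serve all of $\W_L$. Thus~\eqref{eq:hyp} holds with $v=0$, $\delta=0$ and a constant $\sigma$. For $\eps\leq\sigma$, Lemma~\ref{lem:graph} gives $\eta=c_0\sigma\eps$.
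\end{proof}

\subsection{Gaining controllability}

When $\rho\geq1$, the perturbation $v$ in~\eqref{eq:hyp} is needed. We choose it almost in the kernel of $J$, so that it changes $J$ at first order and $E$ only at second order.

\begin{lemma}\label{lem:reg}
Suppose that no window of length $L$ is degenerate. For all small $s>0$ and every $\omega\in\W_L$, there is $v$ such that
\[
|v|\leq s,\qquad |E(\omega+v)-E(\omega)|\leq Cs^2,\qquad \sigma_{\min}(J(\omega+v))\geq cs .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to find constants that are valid near a given window $\omega_*$. If $J(\omega_*)$ is onto, take $v=0$. Otherwise $\omega_*$ has corank one. Gaussian elimination gives invertible matrices $P(\omega),Q(\omega)$, smooth near $\omega_*$, such that
\[
P(\omega)J(\omega)Q(\omega)=\begin{bmatrix}I_{n-1}&0\\0&b(\omega)\end{bmatrix},\qquad b(\omega_*)=0,
\]
where $b$ is a row vector. At $\omega_*$, the last row of $P$ spans $\ker J^\top$, and $\ker J$ consists of the vectors $Q(0,z)$. Since $\omega_*$ is not degenerate, there is $z$ such that, with $\zeta(\omega)=Q(\omega)(0,z)$, the last component $\gamma(\omega)$ of $P(\omega)H(\omega)[\zeta,\zeta]$ is non-zero at $\omega_*$. After scaling $z$, we have $|\zeta|\leq1$ and $|\gamma|\geq c$ near $\omega_*$.

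If $|b(\omega)|\geq s$, then $v=0$ works. Otherwise take $v=\pm s\zeta$, with the sign chosen so that $|bz\pm s\gamma|\geq s|\gamma|$. Then $|J(\omega)v|\leq Cs|b|\leq Cs^2$, which gives the bound on the end point. Apply $P(\omega)J(\omega+v)Q(\omega)$ to the first $n-1$ basis vectors and to $(0,z)$. The images form the $n\times n$ matrix
\[
\begin{bmatrix}I_{n-1}+O(s)&O(s)\\O(s)&bz\pm s\gamma+O(s^2)\end{bmatrix}.
\]
Its entries are bounded and its determinant has modulus at least $cs$. Hence its least singular value is at least $cs$, and so is $\sigma_{\min}(J(\omega+v))$, with another constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Apply Lemma~\ref{lem:reg} with $s=c_2\eps$, where $c_2\leq c_0$ is so small that the end point moves by at most $\eps^2$. At $\omega+v$, the matrix $G=-J^+\Phi$ satisfies $\Phi+JG=0$ and $\|G\|\leq C/\eps$. Thus~\eqref{eq:hyp} holds with $\delta=\eps^2$ and $\sigma=c_3\eps$, for some $c_3\in(0,1]$. Lemma~\ref{lem:graph} gives $\eta=c_0c_3^2\eps^2$.
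\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:analytic}]
By Sard's theorem, for each $x\in\X$ there is an input sequence of some length $\ell$ at which $J$ is onto. This property is open in $x$, so we may take $\ell\leq L$ for a fixed $L$. By analyticity, the input sequences of length $\ell$ at which $J$ is onto, from this $x$, are dense in $\R^{m\ell}$. The matrices $A_t$ are invertible near any window, so surjectivity at time $\ell$ implies surjectivity at time $L$ there. Consequently, for every $\omega\in\W_L$, the analytic function $\Delta_\omega(v)=\det(JJ^\top)(\omega+v)$ is not identically zero.

By compactness there is $k\geq2$ such that, for every $\omega\in\W_L$, the Taylor polynomial of degree $k$ of $\Delta_\omega$ at $0$ has a coefficient of modulus at least $c$. Equivalence of norms on the space of these polynomials gives
\[
\max_{|v|\leq s}\Delta_\omega(v)\geq cs^k-Cs^{k+1}\qquad(0<s\leq1).
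\]
As $\|J\|$ is bounded, for small $s$ there is $v$ with $|v|\leq s$ and $\sigma_{\min}(J(\omega+v))\geq cs^{k/2}$. Take $s$ to be a small multiple of $\eps$, and $G=-J^+\Phi$ at $\omega+v$. Then~\eqref{eq:hyp} holds with $\delta=\eps$ and $\sigma=c\eps^{k/2}\leq\eps$, and Lemma~\ref{lem:graph} applies.
\end{proof}

\subsection{Generic systems}

We use the following consequence of the multijet transversality theorem~\cite[Ch.~II, Theorem~4.13]{gg}. To pairwise distinct points $(x^i,u^i)$, $1\leq i\leq s$, associate the list
\[
(x^i,u^i,y^i,A^i,B^i,D^i)_{1\leq i\leq s},
\]
where $y^i$, $[A^i\ B^i]$ and $D^i$ are the value, the first derivative and the second derivative of $f$ at $(x^i,u^i)$. Call a semialgebraic set of such lists \emph{negligible} if its codimension exceeds $s(n+m)$. \emph{Given countably many negligible sets, the maps $f$ whose lists avoid all of them are dense.} Indeed, each such set is a finite union of manifolds, to which transversality means avoidance. The maps in question are thus residual in the Whitney $C^\infty$ topology, hence dense in it and in our coarser topology.

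The theorem applies to distinct points only, whereas a discrete-time trajectory may revisit a few points in a complicated order. Step~2 below rules this out when there is a non-zero costate. Periodic orbits are then treated separately, as in the proof of Takens' embedding theorem~\cite{takens}.

\begin{lemma}\label{lem:generic}
The set $\G$ is open and dense in $\F$.
\end{lemma}

\begin{proof}
\emph{Step 1: degeneracy is closed and passes to subwindows.} Let $f_j\to f$ and $\omega_j\to\omega$, with $\omega_j$ degenerate for $f_j$. Then $\omega$ has corank at least one. If it has corank exactly one, so does $\omega_j$ for large $j$, and the kernels of $J$ and $J^\top$ converge. In all cases $\omega$ is degenerate. By compactness, $\G$ is open, and membership in $\G$ persists under small enlargements of $\X$ and $\U$.

The chain rule gives, for every costate,
\begin{equation}\label{eq:hess}
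p_L^\top H[v,v]=\sum_{t=0}^{L-1}p_{t+1}^\top D_t[(e_t,v_t),(e_t,v_t)],\qquad e_0=0,\quad e_{t+1}=A_te_t+B_tv_t,
\end{equation}
where $D_t$ is the second derivative of $f$ at $(x_t,u_t)$. An element of $\ker J$ for a subwindow, extended by zeros, belongs to $\ker J$ for the whole window, and~\eqref{eq:hess} takes the same value on both. Since the corank cannot decrease, subwindows of degenerate windows are degenerate. If $f\notin\G$, a diagonal argument therefore gives an infinite trajectory of $\Sys_0$ in $\X\times\U$ all of whose windows are degenerate. We show that such a trajectory produces a list in one of countably many negligible sets. In each of these sets the $A^i$ are required to be invertible.

\emph{Step 2: repetitions.} Consider the first $T\geq1$ steps of the trajectory. Let $s$ be the number of distinct pairs $(x_t,u_t)$ with $t<T$, and $V$ the number of distinct states $x_t$ with $t\leq T$. They are the edges and the vertices of a digraph in which the trajectory is a walk. There are countably many combinatorial types of such walks, and we fix one.

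The $2s$ vectors $x^i,y^i$ fall into $V$ prescribed classes of equal vectors, which has codimension $n(2s-V)$. Given the $A^i$ and the line spanned by $p_0$, equations~\eqref{eq:costate} impose at least $m$ independent linear conditions on each $B^i$. The line has $n-1$ parameters. The total codimension is therefore at least
\[
n(2s-V)+ms-(n-1)=s(n+m)+n(s-V-1)+1 .
\]
This set is negligible if $s>V$. We may thus assume that $s\leq V$ for every $T$.

The difference $s-V$ starts at $-1$ and changes only when a new edge leads to an old vertex, in which case it increases by one. So this happens at most once. If the trajectory uses infinitely many edges, it takes a new edge at a time after which this never happens. That edge leads to a new vertex, the next edge is again new, and so on. Hence the states are eventually pairwise distinct. If it uses finitely many edges, then every vertex has an outgoing edge, and $s\leq V$ forces exactly one. The trajectory is then eventually periodic, with distinct states within a period.

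\emph{Step 3: distinct states.} Take a degenerate window of length $L=3n$ with distinct states, so that $s=L$. The equations $y^i=x^{i+1}$ have codimension $n(L-1)$. It suffices to show that degeneracy has codimension greater than $mL+n$ in the derivatives.

If the corank is at least two, fix the $A^i$ and a plane of initial costates. This imposes $2m$ conditions on each $B^i$, and the plane has $2(n-2)$ parameters. The codimension is at least $2mL-2n+4>mL+n$.

Corank one has codimension at least $mL-n+1$ in the first derivatives, by the count of Step~2. Given these derivatives, the restriction of~\eqref{eq:hess} to $\ker J$ depends linearly on the $D_t$. Since the $D_t$ are independent variables and $p_{t+1}\neq0$, the image of this linear map contains the square of every coordinate of $v$. Among these coordinates, $\dim\ker J=mL-n+1$ are linearly independent on $\ker J$, and so are their squares. The vanishing of the restriction thus imposes at least $mL-n+1$ further conditions. The total is $2mL-2n+2>mL+n$.

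\emph{Step 4: periodic orbits.} Shift time so that the trajectory is periodic, with $q$ distinct states. Here $s=q$, and closing the orbit has codimension $nq$. It suffices to find more than $mq$ conditions on the derivatives.

Let $N_L$ be the space of initial values $p_0$ of the costates of the first $L$ steps. These non-zero spaces decrease with $L$, so they equal a fixed space $N$, of dimension $d\geq1$, for all large $L$. By periodicity, $N$ is invariant under $(A_{q-1}\cdots A_0)^\top$. For fixed $N$, this invariance has codimension $d(n-d)$, because multiplication of invertible matrices is a submersion. Equations~\eqref{eq:costate} then impose $dm$ conditions on each $B_t$. Since $N$ has $d(n-d)$ parameters, the codimension is at least $dmq$. This suffices if $d\geq2$.

If $d=1$, fix $L\geq3n$ with $N_L=N$. The window of length $L$ has corank one, so~\eqref{eq:hess} vanishes on $\ker J$. This is a linear condition on $D_0,\dots,D_{q-1}$, and it remains to check that it is not trivial. Take $D_t[(e,v),(e,v)]=|v|^2p_{t+1}$ for $0\leq t<q$. Since $p_{t+q}$ is a non-zero multiple of $p_t$, the form~\eqref{eq:hess} becomes $\sum_{t<L}\lambda_t|v_t|^2$ with all $\lambda_t\neq0$. A non-singular quadratic form on $\R^{mL}$ cannot vanish on a subspace of dimension $mL-n+1>mL/2$. The codimension is therefore at least $mq+1$.

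The sets used in Steps 2--4 are semialgebraic and countably many. Every $f\in\F$ that avoids them belongs to $\G$, which proves density.
\end{proof}

\subsection{Bounds on the optimal cost}

Let $\Ac\subseteq\X\times\U$ be a set of admissible state-input pairs and $\X_*\subseteq\X$ a target. Consider a stage cost such that, on $\Ac$,
\[
\Jc\geq\Jc_0>0,\qquad |\Jc(x,u)-\Jc(x',u')|\leq\lambda\max\{|x-x'|,|u-u'|\}.
\]
Fix $x_0$. Let $V(\delta,\eps)$ be the infimum of the worst-case total cost of the $\delta$-runs, over the strategies for which every sequence $\eps$-close to a $\delta$-run is finite, stays in $\Ac$ and ends in $\X_*$. Define $V^{\rm av}(\delta,\eps)$ likewise, for infinite sequences in $\Ac$ and the upper limit of the average cost. Empty infima are $+\infty$.

In an ellipsoidal abstraction, keep the edges with $(x,\kappa(x))\in\Ac$ for all $x\in\xi$. As in~\cite{eaj}, give them the weight $\max_{x\in\xi}\Jc(x,\kappa(x))$. Let $\widetilde V$ be the least weight of a path from a cell containing $x_0$ to a cell contained in $\X_*$. Let $\widetilde V^{\rm av}$ be the least mean weight of a cycle reachable from a cell containing $x_0$.

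\begin{corollary}\label{cor:cost}
For every $(\delta,\eps)$-complete ellipsoidal abstraction of $\Sys_\eta$,
\[
V(\eta,0)\leq\widetilde V\leq\Big(1+\frac{\lambda\eps}{\Jc_0}\Big)V(\delta,\eps),\qquad
V^{\rm av}(\eta,0)\leq\widetilde V^{\rm av}\leq V^{\rm av}(\delta,\eps)+\lambda\eps .
\]
In particular, for $f\in\G$ and small $\eps$, the digraph of Theorem~\ref{th:main}(c) satisfies these bounds with $\eta=c\eps^2$ and $\delta=\eps^2$, for all such $\Ac$, $\X_*$, $\Jc$ and $x_0$.
\end{corollary}

\begin{proof}
The lower bounds express soundness, since following a path is a strategy whose $\eta$-runs lie in its tube.

Take a strategy that is admissible for $V(\delta,\eps)$, with worst-case cost $\Gamma<\infty$. Let $\Sigma$ consist of the finite sequences that stay in $\Ac$, end in $\X_*$ and cost at most $(1+\lambda\eps/\Jc_0)\Gamma$. This specification is $(\delta,\eps)$-solvable, so a path certifies it. That path uses only retained edges and ends in a cell contained in $\X_*$. Its weight is the cost of the sequence in its tube that picks a maximizer in each cell, which gives the first upper bound.

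For the average cost, the same argument gives an infinite path whose upper average weight is at most $\Gamma+\lambda\eps$. Each of its prefixes decomposes into cycles and a bounded number of other edges. Hence some reachable cycle has mean weight at most $\Gamma+\lambda\eps$.
\end{proof}

Since $V(0,0)\leq V(\eta,0)$, the shortest-path values of these digraphs converge to $V(0,0)$ as $\eps\to0$ whenever $V$ is continuous at $(0,0)$.

\section{A limit for all deterministic abstractions}

Along a costate, an input correction of size $\eps$ has an effect of order $\eps^2$ only. A larger disturbance therefore spreads the cells, unless the state can leave the singular trajectory. The proof builds a specification that prevents it from leaving.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $\Lambda\geq1$ be a Lipschitz constant of $f$ on a ball containing the unit neighborhood of $\X'\times\U'$.

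\emph{Step 1: choice of a corank.} Define $a_L^{(d)}$ and $\rho_d$ like $a_L$ and $\rho$, using only windows of corank at least $d$. The numbers $a_L^{(d)}$ are again submultiplicative. Since $\rho_1=\rho\geq1$ and $\rho_{n+1}=0$, there is $d$ with $\rho_d\geq1>\rho_{d+1}$. Fix $L$ with $a_L^{(d+1)}<1/2$.

Consider the pairs $(\omega,\Pi)$, where $\omega\in\W_L$ and $\Pi$ is an orthogonal projector of rank $d$ with $\Pi J=0$. Each pair admits $G$ with
\begin{equation}\label{eq:partial}
\|(I-\Pi)(\Phi+JG)\|<1/2 .
\end{equation}
Indeed, for the matrix $G$ in~\eqref{eq:ls}, this norm is zero if the corank is $d$, and at most $a_L^{(d+1)}$ otherwise. The pairs form a compact set, so $G$ can be taken from a fixed finite family.

\emph{Step 2: windows that accumulate disturbances.} Let $T_0$ be a multiple of $L$. Since $a_{T_0}^{(d)}\geq1$, some window $(\bar x_t,\bar u_t)$ of length $T_0$ and corank at least $d$ has a non-zero costate with $|p_0|\geq|p_{T_0}|$. Choose a $d$-dimensional space of costates containing it, and let $\Pi_t$ be the orthogonal projector onto their values at time $t$. By~\eqref{eq:costate},
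\begin{equation}\label{eq:quot}
\Pi_{t+1}B_t=0,\qquad \Pi_{t+1}A_t=\Pi_{t+1}A_t\Pi_t .
\end{equation}
Let $\mu_t$ be the largest value of $|y_t|$ over the solutions of
\begin{equation}\label{eq:y}
y_0=0,\qquad y_{s+1}=\Pi_{s+1}(A_sy_s+w_s),\qquad |w_s|\leq1 .
\end{equation}
Then $\mu_0=0$ and $\mu_{t+1}\leq\Lambda\mu_t+1$. Also $p_t^\top y_t=\sum_{s<t}p_{s+1}^\top w_s$, so that $\mu_t|p_t|\geq S_t:=\sum_{s=1}^t|p_s|$.

Suppose that $\mu_t\leq\mu$ for all $t\leq T_0$. Then $S_t\geq(1+1/\mu)S_{t-1}$, and hence
\[
\mu|p_0|\geq\mu|p_{T_0}|\geq S_{T_0}\geq(1+1/\mu)^{T_0-1}|p_1|\geq(1+1/\mu)^{T_0-1}|p_0|/\Lambda .
\]
For any given $\mu$, this fails when $T_0$ is large. Thus $\max_t\mu_t$ can be made arbitrarily large.

Put $\eta=K\eps^2$, with $K$ to be fixed in Step~4, and let $\eps$ be so small that $\eta\leq\eps$. Choose the window so that $\eta\mu_t>8\Lambda\eps$ at some time, and let $T\geq1$ be the first such time. Then
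\begin{equation}\label{eq:T}
\eta\mu_T>8\Lambda\eps,\qquad \eta\mu_t\leq9\Lambda^2\eps\quad(0\leq t\leq T).
\end{equation}

\emph{Step 3: the specification.} Cut the window into blocks of length $L$. For the block that starts at time $jL$, take $G$ from~\eqref{eq:partial} with $\Pi=\Pi_{(j+1)L}$, and denote its $m\times n$ blocks by $G_t$, $jL\leq t<(j+1)L$. Write $e_t=x_t-\bar x_t$. Consider the strategy that applies
\[
u_t=\bar u_t+G_te_{jL}\qquad\big(jL\leq t<(j+1)L\big)
\]
and stops at time $T$, or earlier as soon as $|e_t|>R$. Along its $\eps$-runs from $\bar x_0$ we have $|u_t-\bar u_t|\leq CR$ and $|e_t|\leq CR+\eps$. Fix $R>0$, independently of the window, so that these runs stay in $\X'\times\U'$ for small $\eps$. Let $\Sigma$ be the set of sequences that are $\eps$-close to one of them. By construction, $\Sigma$ is $(\eps,\eps)$-solvable at $\bar x_0$ on $\X'\times\U'$.

\emph{Step 4: a certifying path stays near the window.} Suppose that a path in a deterministic abstraction of $\Sys_\eta$ certifies $\Sigma$ at $\bar x_0$. Its length $T'$ is at most $T$. Follow it from $\bar x_0$ under disturbances $\eta w_t$, where $|w_t|\leq1$, and put $v_t=u_t-\bar u_t$. The resulting sequence lies in $\Sigma$, so
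\begin{equation}\label{eq:v}
|v_t-G_te_{jL}|\leq C\eps\qquad\big(jL\leq t<(j+1)L,\ t<T'\big).
\end{equation}
Define the Taylor remainders $r_t$ by
\[
e_0=0,\qquad e_{t+1}=A_te_t+B_tv_t+\eta w_t+r_t .
\]

We show by induction that $|r_t|\leq\eta/2$ for all $t<T'$. Let $t\leq T'$, and assume this bound at all times before $t$. By~\eqref{eq:quot}, the vectors $\Pi_se_s$ follow the recursion in~\eqref{eq:y}, driven by $\eta w_s+r_s$. With~\eqref{eq:T}, this gives
\[
|\Pi_se_s|\leq\tfrac32\eta\mu_s\leq14\Lambda^2\eps\qquad(s\leq t).
\]
For each block completed by time $t$, inequality~\eqref{eq:v} and $\eta\leq\eps$ give $|e_{(j+1)L}-(\Phi+JG)e_{jL}|\leq C\eps$. Splitting $e_{(j+1)L}$ with $\Pi_{(j+1)L}$ and using~\eqref{eq:partial}, we obtain
\[
|e_{(j+1)L}|\leq\tfrac12|e_{jL}|+C\eps .
\]
Thus $|e_{jL}|\leq C\eps$ whenever $jL\leq t$. Propagating over fewer than $L$ steps gives $|e_t|\leq C_1\eps$. If $t<T'$, we also get $|v_t|\leq C_1\eps$, and hence $|r_t|\leq C_2\eps^2$ for small $\eps$. The constants $C_1,C_2$ do not depend on $K$, $\eps$, $t$ or the window. The choice $K=2C_2$ closes the induction.

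In particular $|e_{T'}|\leq C_1\eps$. If $(C_1+1)\eps<R$, a run that is $\eps$-close to our sequence cannot have stopped early. Therefore $T'=T$.

\emph{Step 5: the last cell is too large.} Let $(w_t)$ attain $\mu_T$ in~\eqref{eq:y}, with final value $y_T$. Let $x_T^+$ and $x_T^-$ be the states reached along the path under the disturbances $\eta w_t$ and $-\eta w_t$. Both belong to the last cell $\xi_T$. By Step~4, $\Pi_T(x_T^\pm-\bar x_T)$ is within $\eta\mu_T/2$ of $\pm\eta y_T$. Hence
\[
|x_T^+-x_T^-|\geq\eta\mu_T>8\Lambda\eps .
\]
On the other hand, every sequence of length $T$ in $\Sigma$ satisfies $|x_T-f(x_{T-1},u_{T-1})|\leq2\eps+2\Lambda\eps\leq4\Lambda\eps$. In a sequence of the tube, the last state can be replaced by any point of $\xi_T$. So $\xi_T$ has diameter at most $8\Lambda\eps$, a contradiction.
\end{proof}

\section{Examples}

\subsection{Both regimes occur on open sets}

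Let $n,m\geq1$, and let the origin be interior to $\X\times\U$. For $f(x,u)=x/2$ and all nearby maps, $\|A_t\|<1$ on $\X\times\U$, so that $\rho<1$.

Now take
\[
f(x,u)=\big(2x^{(1)}+|u|^2,\ x^{(2)}/2,\ \dots,\ x^{(n)}/2\big).
\]
For every map $C^2$-close to $f$ and every small $u$, there is a unique equilibrium $x(u)$ near the origin. Its state Jacobian has a simple eigenvalue near $2$, with a unit left eigenvector $p(u)$ near the first basis vector. The map $u\mapsto B^\top p(u)$, with $B$ evaluated at $(x(u),u)$, is $C^1$-close to $u\mapsto2u$, so it has a zero near the origin. The corresponding equilibrium carries costates of every length, with $|p_t|/|p_{t+1}|$ near $2$. Hence $\rho>1$ on a neighborhood of $f$. On the intersection of this neighborhood with $\G$, which is open and non-empty, parts (b) and (c) of Theorem~\ref{th:main} both apply.

\subsection{A safety problem in the plane}

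For convex cells, the loss already appears with time-invariant constraints. Identify $\R^2$ with $\mathbb C$, fix an integer $k\geq2$, and let
\[
f(z,u)=\tfrac14z^2(7-3|z|^2)\exp(u+\mathrm{i}u^k),\qquad
\X=\{z:\ \big||z|-1\big|\leq0.01\},\qquad \U=\{0\}.
\]
Near the unit circle, the dynamics in polar coordinates are
\[
r_{t+1}=h(r_t)e^{u_t},\qquad \theta_{t+1}=2\theta_t+u_t^k,\qquad h(r)=\tfrac14r^2(7-3r^2).
\]
We have $h(1)=1$ and $0.4<h'<0.6$ on $[0.99,1.01]$, so Assumption~\ref{as:f} holds. From any point of $\X$, the two-step Jacobian $J$ is invertible when $u_0=0$ and $u_1\neq0$, so Theorem~\ref{th:analytic} applies. For $k=2$, every window of length two has corank one, and its intrinsic Hessian is a non-zero multiple of the restriction of $2v_0^2+v_1^2$. In that case $f\in\G$.

For $\eps\leq0.01$, consider the specification
\[
\big||z_t|-1\big|\leq0.02\quad\text{and}\quad|u_t|\leq\eps\qquad\text{for all }t\geq0 .
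\]
It is $(0.004,\eps)$-solvable at every point of $\X$, since the input $u=0$ keeps $\X$ invariant under disturbances of size $0.004$. We claim that no deterministic abstraction of $\Sys_\eta$ with convex cells certifies it when $\eta=3\eps^k$.

Suppose that a path does. Its cells are convex subsets of the annulus, so two points of one cell make an angle of at most $2\arccos(0.98/1.02)<0.6$. Follow the path twice from the same point, with disturbances that rotate each successor by $\eta/2$ and by $-\eta/2$, respectively. These disturbances have norm less than $\eta$. The difference $\varphi_t$ of the lifted angles satisfies $\varphi_0=0$ and
\[
2\varphi_t+\eps^k\leq\varphi_{t+1}\leq2\varphi_t+5\eps^k .
\]
It therefore enters the interval $(0.6,1.3)$ at some time, a contradiction.

For $k=2$ this matches Theorem~\ref{th:main}(c). For large $k$ it shows that the exponent in Theorem~\ref{th:analytic} cannot be bounded in terms of $n$ and $m$. If the term $u^k$ is deleted from $f$, the same argument excludes every $\eta>0$. Thus Theorem~\ref{th:main}(c) does not extend to all of $\F$.

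\section{Conclusions and Future Work}

For generic smooth systems with invertible state Jacobian, deterministic abstractions with ellipsoidal cells and affine controllers are complete at small disturbance levels, up to a constant factor in that level and a margin on the specification. The best margin is of the order of the disturbance when $\rho<1$, and of its square root otherwise. General cells and nonlinear controllers do not improve these orders, so the template of~\cite{eaj} is optimal in this respect.

We have not tried to minimize the number of cells, and the optimal size of a complete deterministic abstraction remains to be found. It would also be useful to remove the invertibility assumption, and to incorporate the input perturbation of Lemma~\ref{lem:reg} into lazy constructions such as~\cite{cej}.

\end{document}
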